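\documentclass[11pt,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}

\numberwithin{equation}{section}

\title[A Loss Identity for Multiple Entries]{A Loss Identity for Multiple Entry Problems with Forced Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Lempa's theorem on repeated entry into a project which is shut down at the jumps of an independent Poisson process, each jump carrying a fixed probability of ending the opportunity for good. As in the original theorem, the state is a linear diffusion with natural boundaries, the costs are constant and not both zero, and the running payoff is continuous, non-decreasing, zero at the origin and of finite expected present value. We split the net payoff at the entry threshold and find that every strategy falls short of the candidate value by two non-negative terms: one for entering below the threshold and one for being idle above it. Both vanish for the threshold rule. No free boundary problem, Bellman principle, supermartingale or transversality condition is used. Two examples are included.
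\end{abstract}

\maketitle

\section{Introduction}

An investor observes a diffusion $X$ and may start a project at any time by paying a fee $K$. While the project runs, it earns $h(X_t)-C$ per unit of time, and all payments are discounted at rate $r$. She cannot close the project herself. It is closed for her at the next jump of an independent Poisson process of intensity $\lambda$, after which she may pay the fee again. At each jump, moreover, the opportunity survives only with probability $p$. The question is when to enter. For investment models without forced exits, see, e.g., \cite{DP,Zervos}.

The problem is due to Wang \cite{Wang}, who solved it for geometric Brownian motion and $p=1$. Lempa \cite[Theorem 4.4]{Lempa} treated all $p$ and general linear diffusions with natural boundaries, under Assumption \ref{SA} below.\footnote{Numbered references to \cite{Lempa,CL,CM2019,CCMS}, and our descriptions of their proofs, refer to the arXiv versions.} His theorem says that either it is optimal never to enter, or it is optimal to enter whenever $X$ is at or above a threshold $x^*$ which does not depend on $p$, and it gives the value in closed form. The proof solves a coupled free boundary problem, checks Bellman's principle by computing with the solution, iterates a supermartingale inequality, and removes the remainder term by a Doob transform.

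Two other lines of work are close to ours. In ordinary optimal stopping, the value can often be written as the Green kernel integrated over the stopping region. This approach goes back to \cite{Salminen,MS} and is developed in \cite{CM2014,CM2019,CCMS}. In particular, our threshold equation and the sign condition of Lemma \ref{SignLemma} are of the kind found in \cite[Theorem 2.1]{CM2019} and \cite[Theorem 2.3]{CCMS}. For multiple stopping with exponential refraction periods, Christensen and Lempa \cite[Proposition 3.2]{CL} show that if a single stopping problem with discount rate $r+\lambda$ has an optimal time and a value of the form $R_{r+\lambda}g$, with $g\geq 0$ suitably integrable, then the problem with infinitely many rights has the value $R_rg$. Our formula for the value is of this type, and we do not claim its form as new. Together these results suggest a second route to Lempa's theorem. On that route one must still solve the single stopping problem, derive a Bellman inequality from the resolvent equation, and prove a verification theorem by excessivity and a telescoping sum with vanishing remainder \cite[Proposition 3.1]{CL}.

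The contribution of this paper is a proof which needs none of these steps. We cut the net payoff in two at $x^*$. The upper part is non-negative, so no strategy can collect more than all of it, path by path. The lower part is replaced by its conditional expectation at the moment of entry, which is non-positive, and is zero if the entry is made at or above $x^*$. This is the whole argument, and it is recorded in the identity \eqref{Loss}. Besides the strong Markov property, it uses only the textbook formula for the resolvent of a linear diffusion and the boundary behaviour of the increasing solution. It also covers both cases of the theorem at once.

Section 2 collects these standard facts and Section 3 states the problem. Section 4 contains the proof, and Section 5 the examples.

\section{The Probabilistic Setting}

We work on a filtered probability space $(\Omega,\mathcal{F},\{\mathcal{F}_t\},\Prob)$ with the usual conditions. The state $X$ is a diffusion on $(0,\infty)$ without killing, with natural boundaries and generator $\mathcal{A}=\frac12\beta^2(x)\frac{d^2}{dx^2}+\alpha(x)\frac{d}{dx}$, where $\alpha$ and $\beta$ are continuous and $\beta^2>0$. Its scale and speed densities are $S'(x)=\exp(-\int^x 2\alpha/\beta^2)$ and $m'=2/(\beta^2S')$. We write $\E_x$ for the expectation given $X_0=x$. For $\rho>0$, let
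\[
(R_\rho f)(x)=\E_x\left[\int_0^\infty e^{-\rho t}f(X_t)\,dt\right],
\]
and let $L_1^\rho$ be the set of measurable $f$ for which $R_\rho|f|$ is finite.

Let $\psi_\rho$ and $\varphi_\rho$ be the positive, strictly increasing and strictly decreasing fundamental solutions of $\mathcal{A}u=\rho u$, and let $B_\rho=(\psi_\rho'\varphi_\rho-\varphi_\rho'\psi_\rho)/S'$ be their Wronskian, a positive constant. We take two facts from \cite[Chapter II]{BS}. First, as the boundaries are natural, $\psi_\rho'/S'$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its derivative is $\rho\psi_\rho m'$, so
\begin{equation}\label{Natural}
\int_0^y\psi_\rho(z)m'(z)\,dz \quad\text{is finite for $y<\infty$ and infinite for $y=\infty$.}
\end{equation}
Second, for $f\in L_1^\rho$,
\begin{equation}\label{Green}
(R_\rho f)(x)=B_\rho^{-1}\left(\varphi_\rho(x)\int_0^x\psi_\rho(z)f(z)m'(z)\,dz+\psi_\rho(x)\int_x^\infty\varphi_\rho(z)f(z)m'(z)\,dz\right).
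\end{equation}

Let $N$ be a Poisson process with intensity $\lambda\geq0$ and jump times $T_1,T_2,\dots$ (all infinite if $\lambda=0$), and put $T_0=0$. At every jump a Bernoulli trial with success probability $p\in[0,1]$ is observed. The trials, $N$ and $X$ are independent. The \emph{catastrophe time} $\zeta$ is the time of the first failure, with $\zeta=\infty$ if there is none. It is a stopping time, and $\Prob(\zeta>t)=\E[p^{N_t}]=e^{-(1-p)\lambda t}$. Fix $r>0$ and write
\[
\theta=r+\lambda,\qquad q=r+(1-p)\lambda .
\]

As in \cite{Lempa}, the Markov property of $X$ and $N$ is understood relative to $\{\mathcal{F}_t\}$. Thus, if $\tau$ is a stopping time and $\sigma$ is the first jump time strictly after $\tau$, then on $\{\tau<\infty\}$ and given $\mathcal{F}_\tau$, the process $X_{\tau+\cdot}$ is the diffusion started at $X_\tau$, and $\sigma-\tau$ is an independent exponential time of rate $\lambda$. Fubini's theorem therefore gives
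\begin{align}
\E_x\left[\int_\tau^\sigma e^{-rt}f(X_t)\,dt\,\Big|\,\mathcal{F}_\tau\right]&=e^{-r\tau}(R_\theta f)(X_\tau) &&\text{on $\{\tau<\infty\}$, for bounded $f$,}\label{Exit}\\
\E_x\left[\int_0^\zeta e^{-rt}f(X_t)\,dt\right]&=(R_qf)(x) &&\text{for $f\geq0$.}\label{Catastrophe}
\end{align}

\section{The Entry Problem}

A \emph{strategy} is a sequence $\bar\tau=(\tau_j)_{j\geq1}$ of stopping times with values in $[0,\infty]$ such that $\tau_{j+1}\geq\sigma_j$, where $\sigma_j=\inf\{T_k: T_k>\tau_j\}$ is the exit following the $j$th entry. Only entries made before the catastrophe count. The payoff of a strategy and the value for an initially idle investor are
\begin{equation}\label{Problem}
J(x,\bar\tau)=\E_x\Bigg[\sum_{j:\,\tau_j<\zeta}\left(\int_{\tau_j}^{\sigma_j}e^{-rt}(h(X_t)-C)\,dt-e^{-r\tau_j}K\right)\Bigg],\qquad V_i(x)=\sup_{\bar\tau}J(x,\bar\tau).
\end{equation}
Our hypotheses are those of \cite[Assumption 3.1]{Lempa}.

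\begin{assumption}\label{SA}
The costs satisfy $C,K\geq0$ and $C+K>0$. The payoff $h\in L_1^r$ is a non-constant, continuous, non-decreasing function on $[0,\infty)$ with $h(0)=0$.
\end{assumption}

The intervals $[\tau_j,\sigma_j)$ are disjoint, and $\tau_j\geq T_{j-1}$ by induction. Since $\E[e^{-rT_k}]=(\lambda/\theta)^k$, we have
\begin{equation}\label{Bound}
\E_x\Bigg[\sum_{j:\,\tau_j<\zeta}\left(\int_{\tau_j}^{\sigma_j}e^{-rt}(h(X_t)+C)\,dt+e^{-r\tau_j}\right)\Bigg]\leq(R_rh)(x)+\frac{C+\theta}{r}<\infty .
\end{equation}
Hence $J$ is well defined, and its expectation may be taken term by term.

\begin{remark}\label{Thinned}
In \cite{Lempa} the sum is cut off by means of the geometric number of trials up to the first failure. As here, a trial takes place at every jump, whether the investor is active or idle. The problem is then put in the form \cite[(3.3)]{Lempa}, with discount rate $q$, exits at rate $p\lambda$ and no catastrophe, and the theorem is proved for that form. This is the case of \eqref{Problem} in which $(r,\lambda,p)$ is replaced by $(q,p\lambda,1)$. The replacement changes neither $\theta$ nor $q$, and the threshold and value below depend on $(r,\lambda,p)$ only through these two numbers. Theorem \ref{Main} thus covers both forms, and no reduction of one to the other is needed.
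\end{remark}

\section{The Solution}

\subsection{The Threshold Condition}

Define the net payoff
\[
h_C(x)=h(x)-C-\theta K .
\]
It is continuous and non-decreasing, and $h_C(0)<0$. We denote its limit at infinity by $h_C(\infty)$.

\begin{lemma}\label{ThresholdLemma}
Let Assumption \ref{SA} hold and let $h_C(\infty)>0$. Then exactly one $x^*\in(0,\infty)$ satisfies
\begin{equation}\label{Threshold}
\int_0^{x^*}\psi_\theta(z)h_C(z)m'(z)\,dz=0,
\end{equation}
and $x^*$ is greater than the largest zero $x_0$ of $h_C$.
\end{lemma}

\begin{proof}
By \eqref{Natural}, the function $y\mapsto\int_0^y\psi_\theta h_Cm'\,dz$ is finite and continuous. It is negative on $(0,x_0]$ and strictly increasing on $[x_0,\infty)$. It tends to infinity, again by \eqref{Natural}, because $h_C\geq h_C(2x_0)>0$ on $[2x_0,\infty)$.
\end{proof}

If $h_C(\infty)\leq0$, we put $x^*=\infty$. In both cases we split $h_C=\check h+\hat h$, where
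\[
\check h=h_C\ind_{(0,x^*)},\qquad \hat h=h_C\ind_{[x^*,\infty)} .
\]
Then $\check h$ is bounded and $0\leq\hat h\leq h$. We define the \emph{candidate value} and the \emph{entry penalty} by
\begin{equation}\label{Definitions}
G_i=R_q\hat h,\qquad w=-R_\theta\check h .
\end{equation}
If $x^*=\infty$, then $G_i\equiv0$. If $x^*<\infty$, we apply \eqref{Green} to $\hat h$ for $x<x^*$, and to $\check h$ in $G_i=R_qh_C-R_q\check h$ for $x\geq x^*$, and obtain
\begin{equation}\label{Explicit}
G_i(x)=
\begin{cases}
\displaystyle B_q^{-1}\psi_q(x)\int_{x^*}^\infty\varphi_q(z)h_C(z)m'(z)\,dz, & x<x^*,\\[3mm]
\displaystyle (R_qh_C)(x)-B_q^{-1}\varphi_q(x)\int_0^{x^*}\psi_q(z)h_C(z)m'(z)\,dz, & x\geq x^*.
\end{cases}
\end{equation}
This is the function $G_i$ of \cite[(4.4)]{Lempa}, with the constants displayed after (4.5) there, and \eqref{Threshold} is the condition \cite[(4.11)]{Lempa}.

\subsection{Sufficient Conditions}

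The following is \cite[Theorem 4.4]{Lempa}.

\begin{theorem}\label{Main}
Under Assumption \ref{SA}, the problem \eqref{Problem} has the following solution.
\begin{itemize}
\item[(1)] If $\lim_{x\to\infty}h(x)\leq C+(r+\lambda)K$, then never entering is optimal and $V_i\equiv0$.
\item[(2)] If $\lim_{x\to\infty}h(x)>C+(r+\lambda)K$, then $V_i=G_i$ on $(0,\infty)$, with $x^*$ and $G_i$ given by \eqref{Threshold} and \eqref{Explicit}. An optimal strategy is obtained by setting $\sigma_0^*=0$ and, for $j\geq1$,
\begin{equation}\label{Optimal}
\tau_j^*=\inf\{t\geq\sigma_{j-1}^*: X_t\geq x^*\},\qquad\sigma_j^*=\inf\{T_k: T_k>\tau_j^*\}.
\end{equation}
\end{itemize}
\end{theorem}

The proof rests on two lemmas, in which Assumption \ref{SA} remains in force. The first determines the sign of the penalty, by the device familiar from Chebyshev's integral inequality.

\begin{lemma}\label{SignLemma}
We have $w\geq0$ on $(0,\infty)$ and $w=0$ on $[x^*,\infty)$.
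\end{lemma}

\begin{proof}
If $x^*=\infty$, then $\check h\leq0$ and the claim is clear. Let $x^*<\infty$, fix $x$, and put $k(z)=(\varphi_\theta/\psi_\theta)(\max\{x,z\})$. This function of $z$ is bounded and non-increasing. By \eqref{Green} and then \eqref{Threshold},
\begin{equation}\label{Sign}
\frac{B_\theta\,w(x)}{\psi_\theta(x)}=-\int_0^{x^*}k(z)h_C(z)\psi_\theta(z)m'(z)\,dz=\int_0^{x^*}\big(k(x_0)-k(z)\big)h_C(z)\psi_\theta(z)m'(z)\,dz .
\end{equation}
The factors $k(x_0)-k(z)$ and $h_C(z)$ are both non-positive for $z\leq x_0$ and both non-negative for $z\geq x_0$. Hence $w(x)\geq0$. If $x\geq x^*$, then $k$ is constant on $(0,x^*)$, so $w(x)=0$.
\end{proof}

The second lemma computes the loss of an arbitrary strategy. Let
\[
I(\bar\tau)=[0,\zeta)\setminus\bigcup_{j\geq1}[\tau_j,\sigma_j)
\]
be the set of times before the catastrophe at which the investor is idle.

\begin{lemma}\label{LossLemma}
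For every strategy $\bar\tau$ and every $x>0$,
\begin{equation}\label{Loss}
G_i(x)-J(x,\bar\tau)=\E_x\Bigg[\sum_{j:\,\tau_j<\zeta}e^{-r\tau_j}w(X_{\tau_j})\Bigg]+\E_x\left[\int_{I(\bar\tau)}e^{-rt}\hat h(X_t)\,dt\right].
\end{equation}
\end{lemma}

\begin{proof}
Write $h-C=\hat h+f$, where $f=\check h+\theta K$ is bounded and $R_\theta f=K-w$. Since $\{\tau_j<\zeta\}\in\mathcal{F}_{\tau_j}$, we may apply \eqref{Exit} to $f$ in the $j$th term of \eqref{Problem}. The fee $K$ cancels, and
\[
J(x,\bar\tau)=\E_x\Bigg[\sum_{j:\,\tau_j<\zeta}\left(\int_{\tau_j}^{\sigma_j}e^{-rt}\hat h(X_t)\,dt-e^{-r\tau_j}w(X_{\tau_j})\right)\Bigg].
\]
Here \eqref{Bound} justifies the interchange of sum and expectation, as $0\leq\hat h\leq h$ and $w$ is bounded. On the other hand, by \eqref{Catastrophe},
\[
G_i(x)=\E_x\left[\int_0^\zeta e^{-rt}\hat h(X_t)\,dt\right].
\]
The time $\zeta$ is either a jump time of $N$ or infinite, so $\tau_j<\zeta$ implies $\sigma_j\leq\zeta$. Thus $[0,\zeta)$ is the disjoint union of $I(\bar\tau)$ and the intervals $[\tau_j,\sigma_j)$ with $\tau_j<\zeta$. Subtracting the first display from the second gives \eqref{Loss}.
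\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
In Case (1) we have $x^*=\infty$ and $G_i\equiv0$, and \eqref{Optimal} is the strategy that never enters. So we can treat the two cases together.

Since $w\geq0$ and $\hat h\geq0$, the identity \eqref{Loss} gives $J(x,\bar\tau)\leq G_i(x)$ for every strategy. For the strategy $\bar\tau^*$ of \eqref{Optimal}, both terms on the right of \eqref{Loss} vanish. Indeed, if $\tau_j^*<\infty$, then $X_{\tau_j^*}\geq x^*$ by continuity of the paths, so $w(X_{\tau_j^*})=0$. Also, as $\tau_j^*\geq T_{j-1}\to\infty$, every $t\in I(\bar\tau^*)$ lies in some interval $[\sigma_{j-1}^*,\tau_j^*)$, where $X_t<x^*$ and so $\hat h(X_t)=0$. Hence $J(x,\bar\tau^*)=G_i(x)=V_i(x)$.
\end{proof}

\begin{remark}
The proof shows why $x^*$ does not depend on $p$. The threshold is chosen so that the penalty $w$ vanishes above it, and $w$ looks no further than the next jump of $N$. That jump ends the current project whatever the outcome of its trial.
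\end{remark}

\begin{remark}
In Case (2) we have $\hat h>0$ on $[x^*,\infty)$. Moreover $w>0$ on $(0,x^*)$, because the last integrand in \eqref{Sign} is positive for $\max\{x,x_0\}<z<x^*$. By \eqref{Loss}, a strategy is therefore optimal if and only if, almost surely and before $\zeta$, it makes no entry below $x^*$ and is idle in $[x^*,\infty)$ only on a set of times of Lebesgue measure zero.
\end{remark}

\begin{remark}
An investor who starts active is one who enters at time $0$ and has the fee refunded. Her value is thus $V_a(x)=K+\sup\{J(x,\bar\tau):\tau_1=0\}$. When $\tau_1=0$, the right side of \eqref{Loss} is at least $w(x)$, with equality if the later entries follow the threshold rule. Hence
\[
V_a=G_i+K-w .
\]
In Case (2), this continuous function equals $G_i+K$ on $[x^*,\infty)$. On $(0,x^*)$ it equals $G_i+R_\theta h-C/\theta-R_\theta\hat h$, and the last term is a constant multiple of $\psi_\theta$ by \eqref{Green}. So $V_a$ is the function $G_a$ of \cite[(4.4)]{Lempa}, as is stated without proof in \cite[Remark 4.9]{Lempa}.
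\end{remark}

\section{Some Illustrations}

The first example recovers a threshold computed in \cite{Lempa}. The second tests \eqref{Loss} on a strategy whose payoff can be found directly.

\subsection{Geometric Brownian Motion}

Let $\mathcal{A}=\frac12\beta^2x^2\frac{d^2}{dx^2}+\alpha x\frac{d}{dx}$ with constants $\alpha$ and $\beta>0$, and let $a_\rho<0<b_\rho$ be the roots of $\frac12\beta^2u(u-1)+\alpha u=\rho$. Then
\[
\psi_\rho(x)=x^{b_\rho},\qquad\varphi_\rho(x)=x^{a_\rho},\qquad m'(x)=\frac{2}{\beta^2}\,x^{-a_\rho-b_\rho-1},\qquad B_\rho=b_\rho-a_\rho .
\]
Take $h(x)=x^\kappa$ with $0<\kappa<b_r$, so that $h\in L_1^r$, and put $D=C+\theta K>0$. The condition \eqref{Threshold} becomes $\int_0^{x^*}z^{-a_\theta-1}(z^\kappa-D)\,dz=0$, whence
\[
x^*=\left[D\left(1-\frac{\kappa}{a_\theta}\right)\right]^{1/\kappa}.
\]
For $x<x^*$, the formula \eqref{Explicit} gives
\[
V_i(x)=\frac{2}{\beta^2(b_q-a_q)}\left(\frac{(x^*)^\kappa}{b_q-\kappa}-\frac{D}{b_q}\right)\left(\frac{x}{x^*}\right)^{b_q}.
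\]
With $\kappa=\frac12$, $\alpha=0.05$, $\beta=0.25$, $r=0.1$ and $K=C=\lambda=1$, we get $a_\theta\approx-6.2405$ and $x^*\approx5.145$, in agreement with \cite[Section 5.1]{Lempa}.

\subsection{Immediate Re-entry}

For a general $X$, let $\tau_j=T_{j-1}$, so that the investor is never idle before $\zeta$. She enters at time $0$ and then at each successful jump before $\zeta$, and successful jumps arrive at rate $p\lambda=\theta-q$. The right side of \eqref{Loss} is therefore $w+(\theta-q)R_qw$, which equals $-R_q\check h$ by the resolvent equation. So \eqref{Loss} gives $J=R_q\hat h+R_q\check h=R_qh_C$. A direct computation gives the same answer:
\[
J=R_q(h-C)-K\sum_{n=0}^\infty\left(\frac{p\lambda}{\theta}\right)^n=R_q(h-C)-\frac{\theta K}{q}=R_qh_C .
\]

\end{document}
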